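\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\C}{\mathbb C}

\title{Amplitude ceilings and three expressivity classes\\ in noisy quantum Fourier models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise in the encoding gates of a quantum Fourier model shrinks its coefficients, while ancillas, feedback and error correction can restore them. We determine
the outcome for every noise channel. Up to a factor polynomial in the number $N$ of uploads, the only limit on the size of an output is that at complex inputs
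it cannot exceed the $N$th power of the diamond norm of one upload. This holds for any fixed number of features and for non-commuting generators. For covariant
encodings it gives the exact exponent of the amplitude ceiling at every frequency, as the Legendre transform of a one-gate quantity. At constant amplitude, a
phase gate $e^{-ixG}$ followed by noise falls into one of three classes. If $G$ lies outside the Kraus span of the noise, all bounded functions up to a sharp
bandwidth proportional to $N$ are reached. If $G$ and $G^2$ lie inside, every re-uploading circuit collapses to a single product-state upload on about $FN$ qubits,
where $F$ is the asymptotic Fisher information of the gate, and this width is optimal. If $G$ lies inside and $G^2$ outside, the ceilings are Gaussian as in the
second class, yet no single upload of linear width reproduces all the outputs.
\end{abstract}

\section{Introduction}
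A circuit that uploads its input $N$ times through rotation gates~\cite{perez} outputs a trigonometric polynomial $f(x)=\sum_kc_ke^{ikx}$, with frequencies that
can be read off the generators~\cite{schuld}. A frequency is useful only if its coefficient can be large. Sulimov and Lehmann computed the largest possible
coefficient, the amplitude ceiling, for a single upload on a product state, and bounded it near the top of a re-uploading spectrum~\cite{source}. Those ceilings
come from the product form of the first layer, and an entangled input removes them. Noise in the encoding gate cannot be removed in this way, because it
accompanies every upload. We ask which functions remain within reach when this noise is given and everything else in the circuit is free.

The first answer concerns amplitudes of every size. We continue the encoding channel to complex inputs, where it stops being a channel and its diamond norm can
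exceed one. That norm bounds the growth of every output, and we prove the converse: up to a polynomial factor, the growth bound is the only obstruction. An
optimisation over all adaptive circuits is thereby reduced to a computation on one gate. The second answer concerns amplitudes of order one, where a polynomial
factor matters. Here two linear conditions, one on the generator and one on its square, decide the usable bandwidth and whether re-uploading can be replaced by a
single upload. The first condition is known from quantum metrology. The second divides the encodings that metrology places at the standard quantum limit into two
classes with different expressive power.

Earlier work treats coefficient sizes for random parameters~\cite{mhiri,barthe} and the damping of coefficients in a given noisy circuit~\cite{fontana}, and it maps
noiseless re-uploading to linear models by changing the encoding or by gate teleportation~\cite{jerbi}. Outputs of noiseless query algorithms are characterised by
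completely bounded forms~\cite{abp}, a condition whose size grows with the number of queries. In complex geometry, Finski compares submultiplicative norms on
section rings with supremum norms up to subexponential factors~\cite{finski}; Theorem~\ref{thm:growth} is a comparison of that type for circuits. In metrology,
optimising over Kraus representations bounds the Fisher information of a channel~\cite{fujiwara,ddm}, and Zhou and Jiang proved that the bound is attained and that
the Kraus span decides its scaling~\cite{zj}. The constructions in Theorem~\ref{thm:band} adapt their results. Fisher information controls one derivative of $f$,
which does not give exponential or Gaussian decay of coefficients. Replacing each use of a channel by its own program state reproduces the Fisher bound for
several noise models, but that method gives no bound for amplitude damping~\cite{kdd}. For states, as opposed to gates that are queried adaptively, the Fisher
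information is known to be the cost of preparation from pure qubits~\cite{marvian}.

\section{Results}
\subsection{Growth at complex inputs fixes the function class}
An \emph{encoding} is a family of channels $\cE_x$ between finite-dimensional systems whose matrix entries are trigonometric polynomials in $x\in\mathbb R^d$. It may
contain several non-commuting rotations, with noise before, between and after them. A \emph{model with $N$ uploads} is a function $f(x)=\Tr[O\rho(x)]$, where
$\rho(x)$ is produced from a fixed state by $N$ uses of $\cE_x$ interleaved with arbitrary $x$-independent channels on arbitrarily large ancillas. This includes
measurements, feedback and error correction. The model is \emph{bounded} if $\|O\|\le1$.

Every model lies in $\cV_N$, the linear span of the products of $N$ matrix entries of $\cE_x$. For real $f\in\cV_N$ let the \emph{readout scale} $s_N(f)$ be the
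infimum of $\|O\|$ over all circuits with $N$ uploads that output exactly $f$. Up to its boundary, the set of bounded models is the unit ball of $s_N$.
Both $f$ and $\cE$ extend to $z\in\C^d$, and we define
\[
\gamma_N(f)=\sup_{z\in\C^d}\frac{|f(z)|}{\|\cE_z\|_\diamond^{\,N}},\qquad
\|\Phi\|_\diamond=\max_{\|X\|_1\le1}\|(\Phi\otimes\mathrm{id})(X)\|_1 .
\]

\begin{theorem}[Growth criterion]\label{thm:growth}
For every encoding there is a constant $C$ such that, for all $N\ge1$ and all real $f\in\cV_N$,
\[
\gamma_N(f)\;\le\;s_N(f)\;\le\;CN^C\,\gamma_N(f).
\]
The upper bound is achieved by applying all $N$ uploads in parallel to a cat state $(|0\rangle|u\rangle^{\otimes N}+|1\rangle|v\rangle^{\otimes N})/\sqrt2$, where
$u,v$ and the readout are drawn at random from a finite list.
\end{theorem}
The scale $s_N(f)$ can be exponentially large in $N$ for a function bounded by one, and the theorem gives its exponent for every $f$. It also shows that depth and
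feedback gain at most a polynomial factor in amplitude over one entangled layer, whatever the noise.

\subsection{The ceiling at every frequency}
Call an encoding \emph{covariant} if $\cE_x=\cU'_x\circ\cN\circ\cU_x$, where $\cN$ is any channel and each of $\cU_x,\cU'_x$ is conjugation by a unitary
$\exp(-i\sum_jx_jG_j)$ with commuting generators. The noise need not commute with the generators. Then $\cV_N$ is spanned by the functions $e^{ik\cdot x}$ with $k$ in
a finite set $\Omega_N$, the spectrum. Let $c_N^*(k)$ be the supremum of $|c_k|$ over bounded models, and put
\[
\Lambda(y)=\log\|\cE_{iy}\|_\diamond,\qquad I(\kappa)=\sup_{y\in\mathbb R^d}\,[\kappa\cdot y-\Lambda(y)] .
\]

\begin{theorem}[Amplitude ceiling under noise]\label{thm:ceiling}
For every covariant encoding there is a constant $C$ such that, for all $N\ge1$ and $k\in\Omega_N$,
\[
(CN^C)^{-1}e^{-NI(k/N)}\;\le\;c_N^*(k)\;\le\;e^{-NI(k/N)} .
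\]
The coefficients can moreover be chosen independently: every real $f\in\cV_N$ with $|c_k|\le(CN^C)^{-1}e^{-NI(k/N)}$ for all $k\in\Omega_N$ is a bounded model.
\end{theorem}
The reachable coefficient vectors therefore fill a box, up to a polynomial factor. Each value $\|\cE_{iy}\|_\diamond$ is a semidefinite program whose size does not
depend on $N$~\cite{watrous}.

\paragraph{Single upload.} Preparing $R_Y(x)|0\rangle$ is a covariant encoding with no input. We call a bounded model with $m$ such uploads a \emph{single-upload
model on $m$ qubits}. Here $\Lambda(y)=\log\cosh y\le y^2/2$ and $I(1)=\log2$. The upper bound in Theorem~\ref{thm:ceiling} returns the two bounds stated
in~\cite{source},
\begin{equation}\label{eq:single}
|c_m|\le2^{-m},\qquad |c_k|\le e^{-k^2/2m}.
\end{equation}

\paragraph{Dephasing.} Let a Pauli rotation be followed by dephasing about its own axis that multiplies coherences by $\eta\in(0,1)$. Then
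\begin{equation}\label{eq:deph}
\Lambda(y)=\begin{cases}-\tfrac12\log\big(1-\tfrac{\eta^2}{1-\eta^2}\sinh^2y\big)&\text{if }\eta^2e^{|y|}\cosh y\le1,\\[2pt] |y|+\log\eta&\text{otherwise.}\end{cases}
\end{equation}
The bound $e^{-NI(k/N)}$ passes from a Gaussian at low frequencies to $\eta^N$ at the top of the spectrum.

\subsection{The Kraus span sets the usable bandwidth}
From here on $x$ is a scalar and the encoding is a \emph{noisy phase gate}, $\cE_x(\rho)=\cN(e^{-ixG}\rho\,e^{ixG})$, with smallest period $2\pi$. A Pauli
encoding has $G=Y/2$. Take linearly independent Kraus operators $K_i$ of $\cN$ and the isometry $V=\sum_iK_i\otimes|i\rangle$, whose second factor is the
environment. The \emph{Kraus span} is
\[
\cS=\operatorname{span}\{K_i^\dagger K_j\}=\{V^\dagger hV:\ h\text{ acts on the environment}\},
\]
the space of operators whose expectation the environment can learn. With $h$ ranging over Hermitian operators, set
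\begin{equation}\label{eq:constants}
\Delta=2\min_h\|G-V^\dagger hV\|,\qquad F=4\min\big\{\|V^\dagger h^2V-G^2\|:\ V^\dagger hV=G\big\},
\end{equation}
and $F=\infty$ if $G\notin\cS$. These are the constants of~\cite{zj}: the largest quantum Fisher information obtainable from $n$ parallel uses, with ancillas, is
$(\Delta^2+o(1))n^2$ if $G\notin\cS$ and $(F+o(1))n$ if $G\in\cS$. We say that a sequence of sets of functions is \emph{reached} if every member of the $N$th set
is within $\epsilon_N$ of a bounded model with $N$ uploads at every $x$, where $\epsilon_N\to0$.

\begin{theorem}[Bandwidth]\label{thm:band}
Consider a noisy phase gate.

\noindent\textup{(a)} Let $G\notin\cS$. For $0<\kappa<\Delta$, the real trigonometric polynomials $p$ of degree at most $\kappa N$ with $\|p\|_\infty\le1$ are
reached. For $\kappa>\Delta$, the ceilings $c_N^*(k)$ with $|k|\ge\kappa N$ are exponentially small in $N$.

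\noindent\textup{(b)} Let $G\in\cS$ and $t>0$. The real trigonometric polynomials $p$ of degree at most $t\sqrt N$ with $\|p\|_\infty\le e^{-t^2/2F}$ are
reached. If $k/\sqrt N\to t$, then
\[
\tfrac12e^{-t^2/2F}-o(1)\;\le\;c_N^*(k)\;\le\;e^{-t^2/2F}+o(1).
\]
\end{theorem}
The upper bound in (b) is the single-upload bound~\eqref{eq:single} with $m=FN$. This suggests that a noisy circuit of any depth is no more expressive than one
product-state upload of that width. Whether this is so depends on one further condition.

\subsection{The square of the generator decides whether re-uploading collapses}
We say that an encoding \emph{collapses at rate $r>0$} if every bounded model with $N$ uploads is within $\epsilon_N$, at every $x$, of a single-upload model on
$\lfloor rN\rfloor$ qubits, where $\epsilon_N\to0$.

\begin{theorem}[Collapse criterion]\label{thm:collapse}
A noisy phase gate collapses at some rate if and only if $G\in\cS$ and $G^2\in\cS$. More precisely:

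\noindent\textup{(a)} If $G,G^2\in\cS$, it collapses at every rate $r>F$, with $\epsilon_N=O(N^{-1/2}\log^{3/2}N)$, and at no rate $r<F$.

\noindent\textup{(b)} If $G\in\cS$ and $G^2\notin\cS$, there are a constant $T$ and bounded models $f_N$ with $N$ uploads such that
\[
f_N(0)\to1,\qquad f_N(T/\sqrt N)\to-1 .
\]
No sequence of single-upload models on $O(N)$ qubits has both limits.
\end{theorem}

Theorems~\ref{thm:band} and~\ref{thm:collapse} sort noisy phase gates into the three classes of Table~\ref{tab:classes}.

\begin{table}[h]\centering\small
\caption{The three classes. The bandwidth is the range of frequencies that can have constant amplitude. The width is that of the smallest single upload that
reproduces all bounded models with vanishing error.}\label{tab:classes}
\begin{tabular}{llll}\toprule
Condition & Bandwidth & Width & Example with $R_Y$ encodings\\\midrule
$G\notin\cS$ & $(\Delta+o(1))N$ & not $O(N)$ & phase flips after the gate\\
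$G\in\cS$, $G^2\in\cS$ & order $\sqrt{FN}$ & $(F+o(1))N$ & depolarising noise\\
$G\in\cS$, $G^2\notin\cS$ & order $\sqrt{FN}$ & not $O(N)$ & one erasure per layer\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Pauli encodings.} For $G=Y/2$ the square is a multiple of the identity, which is always in $\cS$. A noisy single-qubit rotation therefore either keeps a
linear bandwidth or collapses. The values of $F$ tabulated in~\cite{kdd} become exact collapse thresholds: $2\eta^2/[(1-\eta)(1+2\eta)]$ for depolarising noise that
contracts the Bloch vector by $\eta$, and $4\eta/(1-\eta)$ for amplitude damping along the encoding axis with survival probability $\eta$.

\paragraph{An encoding of the third class.} Apply $R_Y(x)$ to each of $q\ge2$ qubits, then erase one uniformly chosen qubit and announce its position. The Kraus
operators are $q^{-1/2}|j\rangle\otimes\langle b|_j$ with $1\le j\le q$ and $b\in\{0,1\}$, so $\cS$ is spanned by the one-qubit operators. It contains
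$G=\frac12\sum_jY_j$ but not $G^2=\frac q4+\frac12\sum_{i<j}Y_iY_j$. The Fisher information of this encoding is linear in $N$, yet two inputs at distance
$T/\sqrt N$, for a fixed $T$, can be told apart with error tending to zero.

\section{Discussion}
The expressivity of a noisy encoding can be read from one gate. Its diamond norm at complex inputs gives the scale of every function up to a polynomial factor,
and for phase gates two membership tests in a linear space give the behaviour at constant amplitude. The upper bounds need no assumption about the rest of the
circuit, so they also apply when all other gates are noisy and the parameters are trained.

Ceilings alone do not describe the function class at constant amplitude. The second and third classes obey the same Gaussian law and have the same Fisher
scaling, but only the second collapses. The proofs show why. An upload consumes an amount of phase reference that depends on its input state. If $G^2\in\cS$, a
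measurement of the environment estimates this amount without bias, and a simulator can draw on a shared reference while keeping a classical account of what is
left. If $G^2\notin\cS$, a circuit can keep two different amounts in superposition and let them interfere.

Several questions remain open. The power of $N$ in Theorems~\ref{thm:growth} and~\ref{thm:ceiling} depends on the encoding and is not explicit, so these theorems
do not cover a number of features that grows with $N$. The attaining circuits assume that operations other than the uploads are noiseless, and we do not bound
their gate count. Theorems~\ref{thm:band} and~\ref{thm:collapse} are asymptotic at fixed noise and are proved for a scalar input with noise after the gate. We do
not close the factor of two in Theorem~\ref{thm:band}(b) or decide the rate $r=F$.

\section{Methods}
\subsection*{Proof of Theorem~\ref{thm:growth}}
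We use two classical results of complex analysis, for a norm $\|\cdot\|$ on $\C^D$.

\emph{Extension with bounds} is the extension part of the Ehrenpreis--Palamodov fundamental principle~\cite[Sections 7.6--7.7]{hormander}, taken with the
Lipschitz plurisubharmonic weight $\|\cdot\|$. For an irreducible algebraic variety $Z\subset\C^D$ there are constants $A,M$ such that every polynomial $P$ agrees
on $Z$ with an entire function $H$ satisfying
\begin{equation}\label{eq:ext}
|H(\Phi)|\le A(1+\|\Phi\|)^Me^{\|\Phi\|}\sup_{\Psi\in Z}|P(\Psi)|e^{-\|\Psi\|}\qquad(\Phi\in\C^D).
\end{equation}

\emph{Leray's formula} for convex domains~\cite[Chapter IV]{range} applies when the unit sphere is smooth. For $\Psi$ on the sphere let $\xi_\Psi$ be the
complex-linear functional of norm one with $\xi_\Psi(\Psi)=1$. Then every polynomial $Q$ satisfies
\begin{equation}\label{eq:leray}
Q(\Phi)=\int_{\|\Psi\|=1}\frac{Q(\Psi)}{(1-\xi_\Psi(\Phi))^D}\,d\mu(\Psi)\qquad(\|\Phi\|<1),
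\end{equation}
where $\mu=(2\pi i)^{-D}\partial\varrho\wedge(\bar\partial\partial\varrho)^{D-1}$ and $\varrho=\|\cdot\|^2$. The measure $\mu$ has constant sign because $\varrho$ is
convex, and the case $Q=1$, $\Phi=0$ shows that it is a probability measure.

\paragraph{Lower bound.} Replace each upload by the linear map $\cE_z$. The output is entire in $z$ and equals $f$ for real $z$, so it is $f(z)$. Each upload
multiplies the trace norm by at most $\|\cE_z\|_\diamond$ and each channel by at most one. Hence $|f(z)|\le\|O\|\,\|\cE_z\|_\diamond^N$.

\paragraph{Extension to all superoperators.} Identify the space of linear maps between the input and output matrices with $\C^D$. As $f\in\cV_N$, there is a
homogeneous polynomial $P$ of degree $N$ with $f(z)=P(\cE_z)$. Let $Z$ be the closure of $\{\lambda\cE_z:\lambda\ne0,\ z\in\C^d\}$. This set is the image of
$(\C\setminus\{0\})^{d+1}$ under a Laurent polynomial map, so its Euclidean and Zariski closures agree, and $Z$ is an irreducible algebraic cone that depends only
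on the encoding. By continuity $|P(\Psi)|\le\gamma_N(f)\|\Psi\|_\diamond^N$ on $Z$. For the diamond norm, the supremum in~\eqref{eq:ext} is therefore at most
$\gamma_N(f)(N/e)^N$. Take the degree-$N$ part of $H$,
\[
Q(\Phi)=\frac1{2\pi}\int_0^{2\pi}H(Ne^{i\varphi}\Phi)\,(Ne^{i\varphi})^{-N}d\varphi .
\]
It equals $P$ on the cone $Z$, and~\eqref{eq:ext} gives $|Q(\Phi)|\le A(1+N)^M\gamma_N(f)$ whenever $\|\Phi\|_\diamond\le1$.

\paragraph{Decomposition into powers.} Choose a norm with smooth unit sphere such that $\|\cdot\|\le\|\cdot\|_\diamond\le(1+1/N)\|\cdot\|$. Expand the kernel
in~\eqref{eq:leray} and compare the terms of degree $N$ in $\Phi$. The result is an identity of polynomials, so it holds at $\Phi=\cE_x$. Since $f(x)$ is real,
\begin{equation}\label{eq:powers}
f(x)=\binom{N+D-1}{N}\int\operatorname{Re}\big[Q(\Psi)\,\xi_\Psi(\cE_x)^N\big]\,d\mu(\Psi).
\end{equation}
Here $|Q(\Psi)|\le eA(1+N)^M\gamma_N(f)$ and $|\xi_\Psi(\Phi)|\le\|\Phi\|_\diamond$ for all $\Phi$. As a function of $x$, the integrand ranges over a compact subset of
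a finite-dimensional space, so the integral is a finite convex combination of its values.

\paragraph{The circuit.} The diamond norm of $\Phi$ is the maximum of $|\Tr[B(\Phi\otimes\mathrm{id})(|u\rangle\langle v|)]|$ over unit vectors $u,v$ and contractions
$B$. By the bipolar theorem each $\xi=\xi_\Psi$ is a convex combination of such functionals, with data $(u_j,v_j,B_j)$ and weights $w_j$. It is then of the same form
itself, with $u=\sum_j\sqrt{w_j}\,u_j\otimes|j\rangle$, $v$ defined likewise and $B=\bigoplus_jB_j$. Prepare the cat state of the theorem, upload into each of its $N$
factors, and measure
\[
O=\zeta\,|1\rangle\langle0|\otimes B^{\otimes N}+\bar\zeta\,|0\rangle\langle1|\otimes(B^\dagger)^{\otimes N},\qquad \zeta=\binom{N+D-1}{N}Q(\Psi).
\]
The output is $\operatorname{Re}[\zeta\,\xi(\cE_x)^N]$, and $\|O\|\le|\zeta|\le CN^C\gamma_N(f)$. Choosing $\Psi$ at random and storing the choice in a register
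realises~\eqref{eq:powers}.\qed

\subsection*{Proof of Theorem~\ref{thm:ceiling}}
For real $x$ we have $\cE_{x+z}=\cU'_x\circ\cE_z\circ\cU_x$. Hence $\|\cE_{x+iy}\|_\diamond=e^{\Lambda(y)}$, and $\cV_N$ is translation invariant and so spanned by
characters. The identity $\cE_{\bar z}(X)=\cE_z(X^\dagger)^\dagger$ shows that $\Lambda$ is even and $\Omega_N=-\Omega_N$. For a bounded model, shifting the contour in
the Fourier integral gives
\[
|c_k|=\Big|\int_{[0,2\pi]^d}f(x-iy)\,e^{-ik\cdot(x-iy)}\frac{dx}{(2\pi)^d}\Big|\le e^{N\Lambda(y)-k\cdot y},
\]
and the infimum over $y$ is $e^{-NI(k/N)}$. Conversely, $\gamma_N(e^{ik\cdot x})=e^{NI(k/N)}$, so $\gamma_N(f)\le\sum_k|c_k|e^{NI(k/N)}$. As $|\Omega_N|=O(N^d)$,
Theorem~\ref{thm:growth} gives $s_N(f)<1$ under the hypothesis of the last statement, once $C$ is large enough. Multiples of $\cos(k\cdot x)$ give the lower bound
on $c_N^*(k)$.\qed

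\paragraph{Formula~\eqref{eq:deph}.} In the eigenbasis of the generator, $\cE_{iy}$ multiplies the off-diagonal entries by $\eta e^{\pm y}$. An ancilla changes the
output on $|u\rangle\langle v|$ only by isometries, so we may take $u=(\cos\alpha,\sin\alpha)$ and $v=(\cos\beta,\sin\beta)$ with angles in $[0,\pi/2]$. The output is
a real $2\times2$ matrix $X$ with non-negative determinant, for which $\|X\|_1^2=(X_{00}+X_{11})^2+(X_{01}-X_{10})^2$. With $s=\sin(\beta-\alpha)$ this is
$1-s^2+\eta^2(s\cosh y+\sin(\alpha+\beta)\sinh y)^2$. For $y\ge0$ the maximum has $\alpha+\beta=\pi/2$, and maximising the quadratic over $s\in[0,1]$
gives~\eqref{eq:deph}.

\subsection*{Estimators, codes and collective modes}
The remaining proofs use three standard constructions. Differences of inputs are taken modulo $2\pi$. Applying $e^{i\tilde xG}$ before an upload turns $\cE_x$ into
$\cE_{x-\tilde x}$, for any known $\tilde x$.

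\begin{lemma}[Estimator]\label{lem:est}
For every finite $F'\in(0,F)$ there are $\nu\le1/F'$ and circuits with $N$ uploads that output an estimate $\hat x$ for which $\sqrt N(\hat x-x)$ converges in
distribution, uniformly in $x$, to a centred Gaussian of variance $\nu$.
\end{lemma}
\begin{proof}
By Theorems 1 and 2 of~\cite{zj}, quoted after~\eqref{eq:constants}, some fixed block of $n$ uploads prepares a state $\rho_\theta$ whose Fisher information at
$\theta=0$ is $n/\nu$ with $\nu\le1/F'$. Its symmetric logarithmic derivative at $0$ is an observable with mean $n\theta/\nu+O(\theta^2)$ and variance
$n/\nu+O(|\theta|)$ in $\rho_\theta$.

In an eigenbasis of $G$, each entry of the Choi state of $\cE_x$ is a multiple of one character $e^{i\omega x}$. The smallest period is $2\pi$, so the Choi states
form a smoothly embedded circle. Tomography on $\lceil N^{3/4}\rceil$ of them gives $\tilde x$ with $|x-\tilde x|\le N^{-1/3}$, except with probability $o(1)$.
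Shift by $\tilde x$, run the block with the remaining uploads as often as possible, and measure the observable each time. Let $\hat x$ be $\tilde x$ plus $\nu/n$
times the sample mean. Given a successful first stage, the bias is $O(N^{-2/3})$, and the Berry--Esseen theorem gives the uniform limit.
\end{proof}

\begin{lemma}[Code, as in~\cite{zj}]\label{lem:code}
Let $\rho_0,\rho_1$ be states with $\Tr[(\rho_0-\rho_1)S]=0$ for all $S\in\cS$, let $\psi_b$ purify $\rho_b$, and let $\Pi$ project onto the span of the two
vectors $|b_L\rangle=|\psi_b\rangle|b\rangle$. There is a channel $\cR$ into this code such that, on the code, $\cR\circ\cN$ is the identity and
$\cR\circ\cE_\theta$ is within $O(\theta^2)$ in diamond norm of conjugation by $e^{-i\theta\Pi G\Pi}$. Here
$\Pi G\Pi=\operatorname{diag}(\Tr G\rho_0,\Tr G\rho_1)$.
\end{lemma}
\begin{proof}
Each $\Pi K_i^\dagger K_j\Pi$ is a multiple of $\Pi$, so a perfect recovery $\cR$ exists~\cite{kl}. The Kraus operators $A_i$ of $\cR\circ\cN$ satisfy $\Pi A_i=A_i$ and
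$A_i\Pi=a_i\Pi$ for scalars $a_i$. Thus $\sum_i\bar a_iA_i=\Pi\sum_iA_i^\dagger A_i=\Pi$, and $\cR\cN(G\rho)=\Pi G\rho$ for $\rho$ on the code. The two families of
channels therefore have the same value and first derivative at $\theta=0$.
\end{proof}

The last lemma is an elementary form of the passage from many copies of a qubit to a coherent state~\cite{guta}. We write $a$ for the annihilation operator of a
bosonic mode, $\hat n=a^\dagger a$, and $|z\rangle_{\rm c}$ for the coherent state of amplitude $z$.

\begin{lemma}[Collective mode]\label{lem:mode}
For each $n$ there is a channel that maps $\tau^{\otimes n}$, for any state $\tau$ on the lowest two levels of a mode, to a one-mode state $\sigma$ with
\[
1-{}_{\rm c}\langle z|\sigma|z\rangle_{\rm c}\le\Tr\tau\hat n-|\Tr\tau a|^2+|\sqrt n\,\Tr\tau a-z|^2\qquad\text{for all }z\in\C .
\]
\end{lemma}
\begin{proof}
Keep the mode $b=n^{-1/2}\sum_ja_j$ and discard the orthogonal modes. The left side is at most the expectation of $(b-z)^\dagger(b-z)$, which equals the right side.
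\end{proof}

\subsection*{Proof of Theorem~\ref{thm:band}}
\paragraph{Upper bounds.} For Hermitian $h$ put $A_y=e^{-yh}Ve^{yG}$. Then $\cE_{iy}(X)=\Tr_{\rm env}[A_yXA_{-y}^\dagger]$, because the factors $e^{\mp yh}$ cancel
under the partial trace. Hence $e^{\Lambda(y)}\le\|A_y\|\,\|A_{-y}\|$. From $A_y^\dagger A_y=1+2y(G-V^\dagger hV)+O(y^2)$ we get $\Lambda(y)\le\Delta|y|+O(y^2)$.
So $I(\kappa)>0$ for $\kappa>\Delta$, and $I$ is non-decreasing in $|\kappa|$, which gives the ceiling in (a). If $V^\dagger hV=G$, the next order is
\[
A_y^\dagger A_y=1+2y^2(V^\dagger h^2V-G^2)+O(|y|^3),
\]
so $\Lambda(y)\le Fy^2/2+O(|y|^3)$. Taking $y=t/(F\sqrt N)$ in $|c_k|\le e^{N\Lambda(y)-ky}$ gives the upper bound in (b).

\paragraph{Functions reached in (b).} Take the estimator of Lemma~\ref{lem:est}, and let $q$ be $p$ with its $k$th coefficient multiplied by $e^{\nu k^2/2N}$.
Convolving $q$ with a Gaussian of variance $\nu/N$ returns $p$. Since $q=\sum_j(-\nu/2N)^jp^{(2j)}/j!$, Bernstein's inequality gives
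\[
\|q\|_\infty\le e^{\nu t^2/2}\|p\|_\infty\le\lambda:=e^{t^2(1/F'-1/F)/2},\qquad\|q'\|_\infty\le t\sqrt N\lambda .
\]
The functions $s\mapsto q(x+s/\sqrt N)$ are thus uniformly bounded and uniformly Lipschitz. The bounded model $\mathbb E\,q(\hat x)/\lambda$ therefore equals
$p(x)/\lambda+o(1)$, uniformly in $x$ and $p$. Letting $F'\to F$ proves the claim, and multiples of $\cos kx$ give the lower bound on $c_N^*(k)$.

\paragraph{Functions reached in (a).} The identity lies in $\cS$, so duality between the operator and trace norms gives states $\rho_0,\rho_1$ as in
Lemma~\ref{lem:code} with $\Tr G(\rho_0-\rho_1)=\Delta$. Fix $\delta>0$ with $\kappa<(1-\delta)\Delta$. Spend $\lfloor\delta N\rfloor$ uploads on an estimate $\hat x$ and
put $\theta=x-\hat x$. Each further upload implements a logical qubit rotation by the angle $\Delta\theta$, with error $O(\theta^2)$.

Let $w(\varphi)=\sin^2(\varphi/2)/(\varphi/2)^2$. It satisfies $\sum_{j\in\mathbb Z}w(\varphi+2\pi j)=1$, and its Fourier transform is supported in $[-1,1]$. By Poisson
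summation,
\[
\tilde p(\varphi)=\sum_{j\in\mathbb Z}w(\varphi+2\pi j)\,p\Big(\hat x+\frac{\varphi+2\pi j}\Delta\Big)
\]
is a real trigonometric polynomial of degree at most $\kappa N/\Delta+1$, which is below $(1-\delta)N$ for large $N$. It is bounded by one, and
$\tilde p(\Delta\theta)=p(x)+O(\theta^2)$. The Fej\'er--Riesz theorem gives polynomials $P_\pm$ of degree at most $\deg\tilde p$ with
$|P_\pm(e^{i\varphi})|^2=(1\pm\tilde p(\varphi))/2$. Any two polynomials of degree at most $n$ whose squared moduli sum to one on the unit circle are, up to a common
phase, the output amplitudes of a one-qubit circuit with $n$ rotations by $\varphi$~\cite{gqsp}. Run this circuit on the logical qubit and measure $Z$.

The resulting model differs from $p(x)$ by at most $\mathbb E\min(2,CN\theta^2)$, with $C$ depending only on the encoding and the code. By Lemma~\ref{lem:est} this is
at most $C\nu/\delta+o(1)$, and $\nu$ can be taken arbitrarily small because $F=\infty$.\qed

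\subsection*{Proof of Theorem~\ref{thm:collapse}(a)}
For $r<F$, choose $t$ with $\frac12e^{-t^2/2F}>e^{-t^2/2r}$ and put $k=\lfloor t\sqrt N\rfloor$. By Theorem~\ref{thm:band}(b) and~\eqref{eq:single}, some bounded model has a
coefficient $|c_k|$ that exceeds that of every single-upload model on $\lfloor rN\rfloor$ qubits by a constant. So there is no collapse at rate $r$.

Now let $r=F+4\delta$ with $\delta>0$. We simulate the uploads one at a time from $\lfloor rN\rfloor$ copies of $R_Y(x)|0\rangle$. Implied constants depend only on the
encoding and $r$.

\paragraph{A dilation.} Let $h$ attain $F$ in~\eqref{eq:constants}. The isometry $V_\theta=e^{i\theta h}Ve^{-i\theta G}$ dilates $\cE_\theta$. Because $G^2\in\cS$, there is a
Hermitian operator $g$ on the environment with $V^\dagger gV=V^\dagger h^2V-G^2$. This is the only use of that hypothesis. The derivatives of $V_\theta$ at $0$
satisfy
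\begin{equation}\label{eq:gauge}
V^\dagger\dot V=0,\qquad\dot V^\dagger\dot V=-V^\dagger\ddot V=V^\dagger gV,\qquad\|V^\dagger gV\|=F/4 .
\end{equation}
Write $g=\sum_\lambda\lambda\Pi_\lambda$ for the spectral decomposition.

\paragraph{A shared reference.} As in state-conversion protocols~\cite{yamaguchi}, we first localise the input. Measure $\lfloor\delta N\rfloor$ qubits, half in the $X$
basis and half in the $Z$ basis. By Hoeffding's inequality this gives $\tilde x$ such that $\theta=x-\tilde x$ obeys
\[
|\theta|\le\epsilon:=C_0\sqrt{\log N/N}
\]
except with probability $O(1/N)$. Condition on such an $\tilde x$. It suffices to simulate $\cE_\theta$, since the gate $e^{-i\tilde xG}$ is known. Rotate the remaining
$m'$ qubits by $R_Y(-\tilde x)$ and apply Lemma~\ref{lem:mode} with $z=\theta\sqrt{R_0}$, where $R_0=m'/4$. The bound in the lemma is
$\sin^4(\theta/2)+R_0(\sin\theta-\theta)^2$, so we obtain $|\theta\sqrt{R_0}\rangle_{\rm c}$ up to trace distance $O(\sqrt N\epsilon^3)$.

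The simulator holds this mode and a classical number $R$, initially $R_0$. It will keep the mode close to $|\theta\sqrt R\rangle_{\rm c}$, and it aborts with output
zero if $R<\delta N/4$. Each step changes $R$ by at most $\|g\|$, so $R$ is of order $N$ throughout.

\paragraph{One step.} Define the following operator from input and mode to output, environment and mode. It does not depend on $\theta$.
\[
M_R=\Big(1-\frac gR\Big)^{\hat n/2}\Big(V+\dot V\frac a{\sqrt R}+(\ddot V+gV)\frac{a^2}{2R}\Big).
\]
On $|\theta\sqrt R\rangle_{\rm c}$ the operator $a/\sqrt R$ acts as $\theta$, and
$(1-\lambda/R)^{\hat n/2}|\theta\sqrt R\rangle_{\rm c}=e^{-\lambda\theta^2/2}|\theta\sqrt{R-\lambda}\rangle_{\rm c}$. Taylor's theorem gives
$e^{-g\theta^2/2}(V+\theta\dot V+\frac12\theta^2(\ddot V+gV))=V_\theta+O(\epsilon^3)$. Hence, in operator norm,
\begin{equation}\label{eq:step}
M_R\big(1\otimes|\theta\sqrt R\rangle_{\rm c}\big)=\sum_\lambda\Pi_\lambda V_\theta\otimes|\theta\sqrt{R-\lambda}\rangle_{\rm c}+O(\epsilon^3).
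\end{equation}

We next replace $M_R$ by an isometry. Let $\ell=\lceil C_1\log N\rceil$. The operator $M_R$ never raises the level of the mode. On levels up to $\ell$ we have
$\|a\|/\sqrt R=O(\epsilon)$ and $(1-g/R)^{\hat n}=1-g\hat n/R+O(\epsilon^4)$, so there
\[
M_R^\dagger M_R=1+(\dot V^\dagger\dot V-V^\dagger gV)\frac{\hat n}R+\Big[V^\dagger\dot V\frac a{\sqrt R}+V^\dagger(\ddot V+gV)\frac{a^2}{2R}+\text{h.c.}\Big]+O(\epsilon^3).
\]
By~\eqref{eq:gauge} this is $1+O(\epsilon^3)$. Let $\widetilde M_R$ be the polar part of this restriction on levels up to $\ell$, and $V\otimes1$ on higher levels.
The two pieces have orthogonal ranges, so $\widetilde M_R$ is an isometry, and it is within $O(\epsilon^3)$ of $M_R$ on levels up to $\ell$.

The higher levels are negligible. For large $N$, both operators have norm at most $2^j$ on level $j$. With $z=\theta\sqrt R$, so that $z^2=O(\log N)$, the
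Cauchy--Schwarz inequality gives
\[
\sum_{j>\ell}2^j\frac{|z|^j}{\sqrt{j!}}\le2^{-\ell}\sum_{j\ge0}\frac{(4|z|)^j}{\sqrt{j!}}\le2^{-\ell}\sqrt2\,e^{16z^2}\le N^{-2}
\]
if $C_1$ is large enough. Thus~\eqref{eq:step} also holds for $\widetilde M_R$. To answer an upload, the simulator applies $\widetilde M_R$, measures $g$, subtracts the
outcome from $R$ and discards the environment. The level of the mode never exceeds $\max(m',\ell)$, so a finite register suffices.

\paragraph{All steps.} Compare this with an ideal process that at each upload applies $V_\theta$, measures $g$, updates $R$, resets the mode to
$|\theta\sqrt R\rangle_{\rm c}$ and follows the same abort rule. By~\eqref{eq:step}, on any state of the ideal process one simulated step and one ideal step differ by
$O(\epsilon^3)$ in trace norm, also in the presence of ancillas. Channels contract the trace norm, so the final states differ by $O(N\epsilon^3)$.

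Without the abort rule, and with the unused mode omitted, the ideal process is the original circuit, since measuring a discarded environment has no effect on
it. Its outcomes are bounded by $\|g\|$. Given the earlier outcomes, each has mean at most
\[
\|V_\theta^\dagger gV_\theta\|=F/4+O(\epsilon)\le(F+\delta)/4 .
\]
As $R_0\ge((F+3\delta)N-1)/4$, an abort requires a partial sum of outcomes to exceed the sum of its conditional means by $(\delta N-1)/4$. By Azuma's inequality
this has probability $e^{-\Omega(N)}$.

The whole simulation is an $x$-independent channel on $\lfloor rN\rfloor$ encoded qubits followed by a bounded readout. Its error is
$O(N\epsilon^3)=O(N^{-1/2}\log^{3/2}N)$, uniformly in $x$ and in the circuit.\qed

\subsection*{Proof of Theorem~\ref{thm:collapse}(b) and of the equivalence}
The circuit has two stages, following the pattern of Duan, Feng and Ying~\cite{dfy}: it first turns the two inputs into pure states, and then makes these
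orthogonal. Both stages must use only $O(\theta^{-2})$ uploads for inputs at distance $\theta$. Let $L$ be an integer to be fixed, and put
\[
T=\sqrt{L+1},\qquad\theta=T/\sqrt N,\qquad n=\lfloor N/(L+1)\rfloor,
\]
so that $n\theta^2\to1$.

\paragraph{Second stage.} The space $\cS$ is closed under adjoints and contains the identity and $G$, but not $G^2$. There are therefore states $\rho_0,\rho_1$ as in
Lemma~\ref{lem:code} in which $G$ has equal means and different variances $v_0,v_1$. Let $G_n$ be the sum of $G$ over $n$ systems, and define
\[
|\chi_\pm\rangle=\frac{|0_L\rangle^{\otimes n}\pm|1_L\rangle^{\otimes n}}{\sqrt2},\qquad|u_0\rangle=|\chi_+\rangle,\qquad|u_1\rangle=e^{i\theta G_n}|\chi_-\rangle .
\]
Apply $n$ parallel uploads, each followed by $\cR$. At $x=0$ this maps $u_0$ to $\chi_+$, and at $x=\theta$ it maps $u_1$ to $\chi_-$. The readout
$|\chi_+\rangle\langle\chi_+|-|\chi_-\rangle\langle\chi_-|$ then gives $+1$ and $-1$ exactly. Yet $u_0$ and $u_1$ have a constant overlap:
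\[
|\langle u_0|u_1\rangle|=\tfrac12\big|(\Tr\rho_0e^{i\theta G})^n-(\Tr\rho_1e^{i\theta G})^n\big|\;\longrightarrow\;\omega:=\tfrac12\big|e^{-v_0/2}-e^{-v_1/2}\big|>0 .
\]
The limit $\omega$ does not depend on $L$. It remains to prepare $u_0$ at $x=0$ and $u_1$ at $x=\theta$, with vanishing error, from $Ln$ uploads.

\paragraph{First stage.} Some $K_iG$ lies outside $\operatorname{span}\{K_j\}$. Otherwise every $K_iG^2$ would lie in that span, and $G^2=\sum_iK_i^\dagger K_iG^2$ would
lie in $\cS$. Write $|K\rangle\!\rangle$ for the vectorisation of $K$. The Choi state $J_x$ of $\cE_x$ is a constant multiple of
$\sum_i|K_ie^{-ixG}\rangle\!\rangle\langle\!\langle K_ie^{-ixG}|$. If $P_0$ projects onto the kernel of $J_0$, then $P_0\dot J_0$ is a non-zero multiple of
$\sum_iP_0|K_iG\rangle\!\rangle\langle\!\langle K_i|$, which is non-zero because the $K_i$ are linearly independent. So there are unit vectors $e_1$ in the kernel and
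$e_0$ in the range of $J_0$ with $\beta=\langle e_1|\dot J_0|e_0\rangle\ne0$.

Map $J_x$ to a two-level state $\tau_x$ by the channel with Kraus operators $|0\rangle\langle e_0|+|1\rangle\langle e_1|$ and $|0\rangle\langle e_j|$ for $j\ge2$, where the
$e_j$ form an orthonormal basis. Then
\[
\Tr\tau_xa=\langle e_1|J_x|e_0\rangle=\beta x+O(x^2),\qquad\Tr\tau_x\hat n=\langle e_1|J_x|e_1\rangle=O(x^2).
\]
By Lemma~\ref{lem:mode}, $Ln$ copies yield the vacuum at $x=0$, and at $x=\theta$ a state that converges to $|\beta\sqrt L\rangle_{\rm c}$. These two pure states have
overlap $e^{-L|\beta|^2/2}$. Fix $L$ so that this is less than $\omega$. For large $N$ there are then unit vectors $\phi_0,\phi_1$ with
$\langle u_0|u_1\rangle\langle\phi_0|\phi_1\rangle=e^{-L|\beta|^2/2}$, and hence an isometry that takes the two coherent states to $u_0\otimes\phi_0$ and
$u_1\otimes\phi_1$. Discarding the second factor completes the preparation. The two stages use $(L+1)n\le N$ uploads and give $f_N(0)\to1$ and $f_N(\theta)\to-1$.

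\paragraph{Comparison with single uploads.} The product states of $m\le rN$ qubits at inputs $0$ and $\theta$ have overlap $\cos^m(\theta/2)$. Every single-upload
model $f$ on them obeys
\[
|f(0)-f(\theta)|\le2\sqrt{1-\cos^{2m}(\theta/2)}\le2\sqrt{1-e^{-rT^2/4}}+o(1),
\]
which stays below $2$. This proves (b) and excludes collapse at every rate when $G\in\cS$ and $G^2\notin\cS$. If $G\notin\cS$, Theorem~\ref{thm:band}(a) reaches
$\cos kx$ with $k=\lfloor\Delta N/2\rfloor$, while by~\eqref{eq:single} this coefficient tends to zero for single uploads of linear width. Together with (a), this
proves the equivalence.\qed

\end{document}
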